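# Least Favorable Distributions, Missing Observations, and Robust Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax robust filtering calls for the observation noise distribution under which the conditional mean estimator has the largest mean squared error. It is shown that the existence of such a distribution depends on the dimension $p$ of the observation. The setting is a linear Gaussian state model over a finite horizon, with nonsingular initial and process noise covariances, observation matrices of full row rank, and i.i.d. symmetric ε-contaminated normal observation noise. For $p\le4$, a least favorable distribution exists for every such system and every ε. For $p\ge5$, it exists for small ε but not for ε close to one: the supremum is then attained only by letting some observations go missing. For stable stationary systems, one such range of ε serves all horizons. For a fixed horizon and uniformly well-conditioned systems with state dimension $O(p)$, non-existence holds at any given ε once $p$ is large, and almost all of the worst contamination then consists of missing observations.

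## 1. Introduction

The minimax route to a robust Kalman Filter has two stages: find the noise under which the state is hardest to estimate, and build the best estimator for that noise. Huber [7] carried out both for a scalar location parameter. For systems with process noise, Mitter and Schick [10], [12] approximated the best estimator for a known noise distribution, and left the first stage open. They also noted that contamination neighborhoods are not tight, and that the multivariate problem is harder than the scalar one. These remarks suggest a prior question. Does the filtering problem have a least favorable distribution at all, and does the answer depend on how many coordinates are measured?

Below, $\Phi=\mathbf N(0,I)$, $|\cdot|$ is the Euclidean or operator norm, and $\|\cdot\|_j$ is the $L^j$ norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

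Consider the model
$$z_t=H_t\theta_t+v_t,\qquad \theta_{t+1}=F_t\theta_t+w_t,\qquad t=1,\dots,n, \tag{1.1}$$
where $\theta_t\in\mathbf R^q$ and $z_t\in\mathbf R^p$. It is assumed throughout that $\theta_1\sim\mathbf N(0,\Sigma_1)$ and $w_t\sim\mathbf N(0,Q_t)$ with $\Sigma_1,Q_t>0$, that each $H_t$ has rank $p$, and that $\theta_1$ and all noises are independent. The $v_t$ have a common distribution $P$ in
$$\mathbf P_\varepsilon:=\{(1-\varepsilon)\Phi+\varepsilon G:\ G\text{ a distribution symmetric about }0\},\qquad 0<\varepsilon<1. \tag{1.2}$$
No moment condition is imposed on $G$. Write $\theta:=\theta_n$ and $z:=(z_1,\dots,z_n)$. A distribution is *least favorable* if it maximizes
$$B(P):=E\,|\theta-E[\theta\mid z]|^2 \tag{1.3}$$
over $\mathbf P_\varepsilon$. The noise distribution in any saddle point of the minimax problem must have this property.

Exact results on this problem have mostly concerned a single observation. Bickel and Collins [2] showed that the extremal mixing distribution in the scalar case is discrete, possibly with mass at infinity. Ruckdeschel [11] found a one-step saddle point in every dimension when outliers replace the observation, and noted that only partial results are available when they are added to it. Chen, Koehler, Moitra, and Yau [4] obtained error bounds over long horizons, which do not address extremal distributions.

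The purpose of this paper is to show that existence for all ε holds if and only if $p\le4$ (Theorems 4.1 and 5.3), and that in high dimensions it can fail even for small ε (Theorem 5.5). The number five is familiar from the theorem of Strawderman [15], [16] on proper Bayes minimax estimators of a normal mean. Its explanation through superharmonic square roots of densities goes back to Brown [3] and Stein [14]; see also Fourdrinier, Strawderman, and Wells [6]. Those ideas guide the proofs, but two obstacles must be overcome. In a filter, the conditional prior is not normal and depends on the unknown distribution. Moreover, it must be shown that *every* maximizer loses mass when $p\ge5$, although none is known explicitly.

## 2. Point Estimation

The phenomenon can be seen by an elementary calculation in the location problem, with the trace of the Fisher Information $I(P)$ as criterion. For $p\ge3$, let
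$$\psi(u):=u\,\min\{1,\ 2(p-2)/|u|^2\}. \tag{2.1}$$
This function is known from restricted risk Bayes estimation (Berger [1, §4.7]); for the spherical location problem, see Huber [8, Ch. 8]. Let $f_*$ agree with the standard normal density on the ball $|u|^2\le2(p-2)$ and satisfy $\nabla\log f_*=-\psi$. It dominates the normal density and decays as $|u|^{4-2p}$, so it is integrable precisely when $p\ge5$.

**Proposition 2.1** *Let $p\ge5$ and $\varepsilon>\varepsilon_p:=1-1/\int f_*$. Then the infimum of $\operatorname{tr}I(P)$ over $\mathbf P_\varepsilon$ is not attained.*

**Proof** The function $\Psi:=2\operatorname{div}\psi-|\psi|^2$ is positive in the ball and zero outside it. If $P$ has density $f$ and finite information, integration by parts gives
$$\operatorname{tr}I(P)=\int|\nabla\log f+\psi|^2f+\int\Psi\,dP\ \ge\ (1-\varepsilon)\int\Psi\,d\Phi .$$
Equality forces $f=(1-\varepsilon)f_*$, whose mass is less than one. By convexity, the bound is approached by giving the remaining mass to $\mathbf N(0,\sigma^2I)$ and letting $\sigma\to\infty$. QED

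Numerically, $\varepsilon_5\approx0.46$, $\varepsilon_{10}\approx0.05$, and $\varepsilon_{20}\approx0.003$. Beyond these values, the excess contamination does most harm by carrying no information at all. No such formula is available for the filter, and the following section supplies a substitute.

## 3. Conditional Mean Estimation with Missing Observations

Adjoin a point $\infty$ to $\mathbf R^p$, with $u+\infty=-\infty=\infty$, so that $v_t=\infty$ means that observation $t$ is missing. Let $\overline{\mathbf P}_\varepsilon$ be the class (1.2) with $G$ allowed to charge $\infty$. It is weakly compact, and corresponds to Huber's vague closure. A maximizer of $B$ over $\overline{\mathbf P}_\varepsilon$ will be called *extremal*. One member of this class is the pure erasure distribution $P^0:=(1-\varepsilon)\Phi+\varepsilon\delta_\infty$.

Put $x_t:=H_t\theta_t$ and $L_t:=E[\theta x_t^{\mathrm T}]$. The vector $x=(x_1,\dots,x_n)$ has nonsingular covariance, and $L_n$ is injective. Let $f$ denote the restriction of $P$ to $\mathbf R^p$.

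**Lemma 3.1** *Extremal distributions exist. The least favorable distributions are exactly the extremal ones with $P(\infty)=0$.*

**Proof** In computing $B$, it suffices to minimize over estimators that are continuous on the compactified sample space, since these are dense in $L^2$. Each has risk continuous in $P$. Thus $B$ is upper semicontinuous and attains its maximum.

It remains to show that the two classes have the same supremum. Given $P$, let $P_\sigma:=f+P(\infty)\mathbf N(0,\sigma^2I)\in\mathbf P_\varepsilon$. Revealing which noises came from the second component can only lower the risk. The corresponding observations, divided by $\sigma$, converge to independent normal noise in total variation, jointly with $\theta$ and the other observations. Truncating $\theta$ now shows that $\liminf_{\sigma\to\infty}B(P_\sigma)\ge B(P)$. QED

Let $S$ be the set of finite coordinates of $z$, and $\phi_S$ the density of $x_S$. The conditional mean has the everywhere defined version
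$$T(z):=\frac{\int E[\theta\mid x_S=z_S-u]\,\phi_S(z_S-u)\,f^{\otimes S}(du)}{\int\phi_S(z_S-u)\,f^{\otimes S}(du)}. \tag{3.1}$$
Both integrands are bounded, so $T(z)$ is continuous in $P$ for the total variation norm. Let $y_t:=(z_s)_{s\ne t}$, let $T^t:=E[\theta\mid y_t]$ be the filter that skips observation $t$, and let $e_t:=\theta-T^t$. If $\phi$ is the density of $x_n$, the score formula used by Masreliez [9] gives, for finite $z_n$,
$$E[\theta\mid z_n]=-L_n\nabla\log m(z_n),\qquad m:=f*\phi. \tag{3.2}$$

For a bounded random weight $\lambda\ge0$ and any estimator $T'$, completing the square conditionally on $z$ yields
$$E\lambda|\theta-T|^2-E\lambda|\theta-T'|^2\le E\,\frac{|E[\lambda(\theta-T)\mid z]|^2}{E[\lambda\mid z]}, \tag{3.3}$$
with $0/0=0$. Finally, the harm done by an outlier of value $\xi$ is measured by
$$r(\xi):=\sum_{t=1}^nE\big[|\theta-T|^2\bigm|v_t=\xi\big],\qquad\text{so that}\quad r(\infty)=\sum_tE|e_t|^2. \tag{3.4}$$

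**Lemma 3.2** *If $P$ is extremal, then $r(\xi)\le\int r\,dG<\infty$ for every $\xi$, including $\infty$. Hence $r\ge r(\infty)$ $G$-a.e., and if $P(\infty)>0$, then $r\le r(\infty)$ everywhere.*

**Proof** Let $G'$ be symmetric, and let $T_\tau$ be the conditional mean for $P_\tau:=P+\tau\varepsilon(G'-G)$, $0<\tau<1$. Then
$$P_\tau^{\otimes n}\ge(P-\tau\varepsilon G)^{\otimes n}+\tau\varepsilon(1-\tau)^{n-1}\sum_tP^{\otimes(t-1)}\otimes G'\otimes P^{\otimes(n-t)}.$$
The first measure on the right has density $\lambda=\prod_t\big(1-\tau\varepsilon\frac{dG}{dP}(v_t)\big)=1+O(\tau)$ with respect to $P^{\otimes n}$. For this weight, the right side of (3.3) is $O(\tau^2)$. The first measure therefore contributes at least $B(P)-\tau\varepsilon\int r\,dG-O(\tau^2)$ to the risk of $T_\tau$. Since $T_\tau\to T$ pointwise, Fatou's lemma applies to the sum, and
$$0\ge\liminf_{\tau\to0}\frac{B(P_\tau)-B(P)}{\tau\varepsilon}\ge\int r\,dG'-\int r\,dG.$$
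Here $\varepsilon\int r\,dG\le nB(P)<\infty$. As $r$ is even, the choice $G'=(\delta_\xi+\delta_{-\xi})/2$ gives the result. QED

**Corollary 3.3** *For any system and horizon, a least favorable distribution exists for all sufficiently small ε.*

**Proof** Otherwise there are extremal distributions with $\varepsilon\to0$ and $r\le r(\infty)\le nE|\theta|^2$. Their conditional means converge pointwise to the Kalman Filter, whose function $r$ is then bounded by Fatou's lemma. This is impossible for a non-zero linear estimator. QED

## 4. Dimension at Most Four

By Lemma 3.2, mass at infinity would mean that no outlier is more harmful than a missing observation. The next proof shows that the finite part of the noise distribution would then have tails too heavy to be integrable. Dimension four is borderline, so the error terms must be estimated with a rate.

**Theorem 4.1** *If $p\le4$, then for every system (1.1), every $n$, and every $0<\varepsilon<1$, all extremal distributions satisfy $P(\infty)=0$. In particular, a least favorable distribution exists.*

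**Proof** Suppose that $P$ is extremal and $P(\infty)>0$. Constants in this proof may depend on $P$ and the system. Let $D_t(u)$ be the value of $T-T^t$ when $z_t=u\in\mathbf R^p$; it is a function of $u$ and $y_t$. Lemma 3.2 states that
$$\sum_tE|D_t(\xi+x_t)|^2\le2\sum_tE[e_t\cdot D_t(\xi+x_t)]\qquad\text{for all }\xi\in\mathbf R^p. \tag{4.1}$$
In particular, the left side is bounded in $\xi$.

Let $\Gamma_t:=E[e_tx_t^{\mathrm T}\mid y_t]$, which has moments of all orders. Since $H_n\Gamma_n=\operatorname{Cov}(x_n\mid y_n)>0$, a linear change of the observation coordinates achieves
$$\sum_tE[\Gamma_t^{\mathrm T}\Gamma_t]=I. \tag{4.2}$$
The resulting change in $\Phi$ plays no role. For $R\ge1$, define
$$\omega(u):=e^{-|u|/R},\qquad\|h\|_R^2:=R^{-p}\!\int|h|^2\omega,\qquad d(u)^2:=\sum_tE\big[|D_t(u)|^2e^{-|x_t|}\big],\qquad\kappa:=\log m.$$

*Step 1: the corrections are small.* Let $X:=\sum_tE\int|D_t(u)|^2\omega(u-x_t)\,du$, which is finite. Integrate (4.1) against $\omega$. Because $E[e_t\mid y_t]=0$,
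$$X\le2\sum_tE\int e_t\cdot D_t(u)\,[\omega(u-x_t)-\omega(u)]\,du.$$
The bracket is at most $R^{-1}|x_t|e^{|x_t|}\omega(u-x_t)$ in modulus, so the Cauchy-Schwarz inequality gives $X\le CR^{p-2}$. Also $X\ge R^p\|d\|_R^2$.

With probability $P(\infty)^{n-1}$, independently of the states, the first $n-1$ observations are missing. In that event $D_n=-L_n\nabla\kappa$, by (3.2). Therefore
$$\|d\|_R+\|\nabla\kappa\|_R\le C/R. \tag{4.3}$$
The same event and (4.1) show that $\nabla\kappa$ is bounded in $L^2$ on unit balls, uniformly in the center. Now $\kappa$ becomes convex on adding a fixed quadratic form centered at any point. The gradient of a convex function at the center of a ball is bounded by a multiple of its mean modulus on the ball. Hence $\nabla\kappa$ is bounded. Together with (4.3), this yields
$$m(u+h)\le e^{C|h|}m(u),\qquad\|m(\cdot+h)/m-1\|_R\le Ce^{C|h|}/R. \tag{4.4}$$

*Step 2: the measure $f$ is locally flat.* Choose $\sigma>0$ with $\sigma^2I<\operatorname{Cov}(x_t\mid x_s,\,s\ne t)$ for all $t$. Let $\phi_\sigma$ be the density of $\mathbf N(0,\sigma^2I)$, and put
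$$f_\sigma:=f*\phi_\sigma,\qquad\varrho_h(u):=f_\sigma(u-h)/m(u)-1.$$
It is claimed that, for some $0<\alpha<1$,
$$\|\varrho_h\|_R\le Ce^{C|h|}R^{-\alpha}. \tag{4.5}$$

Let $\chi(u):=E|m(u+x_n)/m(u)-1|$, so that $\|\chi\|_R\le C/R$ by (4.4). Fix $u$, and consider the signed measure $\nu(d\xi):=f(u+d\xi)/m(u)-d\xi$. Then $(\nu*\phi)(h)=m(u+h)/m(u)-1$. With $V:=\operatorname{Cov}(x_n)$ and $\bar\phi:=\phi*\phi$,
$$\int\phi(h-\xi)\phi(h)e^{2i\tau\cdot h}\,dh=\bar\phi(\xi)\,e^{i\tau\cdot\xi-\tau^{\mathrm T}V\tau}.$$
The Fourier transform of $\bar\phi\,\nu$ is thus bounded by $\chi(u)e^{\tau^{\mathrm T}V\tau}$. By (4.4), it is also bounded by $C$, and hence by $C\chi(u)^\alpha e^{\alpha\tau^{\mathrm T}V\tau}$.

Now $\varrho_0(u)=\int(\phi_\sigma/\bar\phi)\,\bar\phi\,d\nu$, and $\phi_\sigma/\bar\phi$ is a multiple of a normal density. For small $\alpha$, Parseval's formula gives $|\varrho_0|\le C\chi^\alpha$. Jensen's inequality proves (4.5) for $h=0$, and (4.4) extends it to all $h$.

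*Step 3: an averaged score formula.* Let $Y(u):=\sum_tE[\Gamma_t^{\mathrm T}D_t(u)]$. Let $\zeta$ be a smooth vector field supported in $|u|\le2R$, with $|\zeta|\le C/R$ and with Jacobian $|\partial\zeta|\le C/R^2$. It is claimed that
$$\int Y\cdot\zeta=-\int\nabla\kappa\cdot\zeta+O(R^{p-2-\alpha}). \tag{4.6}$$

Fix $t$. By the choice of $\sigma$, on an enlarged probability space one can write
$$x_t=x'+N,\qquad e_t=e'+\sigma^{-2}ZN,$$
where $N\sim\mathbf N(0,\sigma^2I)$ is independent of $(x',e',y_t,v_t)$ and $Z:=E[\theta N^{\mathrm T}]$. Then $E[e'\mid y_t]=0$ and $\Gamma_t=E[e'x'^{\mathrm T}\mid y_t]+Z$.

Put $U:=\zeta/m$, with $U(\infty)=0$. Since $D_t(z_t)=E[e_t\mid z]$ for finite $z_t$,
$$E[e_t\cdot\Gamma_tU(z_t)]=\int E\big[D_t(u)\cdot\Gamma_t\zeta(u)\,(1+\varrho_{x'}(u))\big]\,du. \tag{4.7}$$
On the left, subtract $E[e'\cdot\Gamma_tU(N+v_t)]=0$ from the term in $e'$, and integrate the term in $N$ by parts. The left side becomes
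$$\int_0^1\!\!\int E\big[e'\cdot\Gamma_t\,\partial U(u)\,x'\,f_\sigma(u-sx')\big]du\,ds+\int E\big[\operatorname{tr}(Z^{\mathrm T}\Gamma_t\,\partial U(u))\,f_\sigma(u-x')\big]du. \tag{4.8}$$

By (4.3), $m\,\partial U=\partial\zeta-\zeta\nabla\kappa^{\mathrm T}$ satisfies $\|m\,\partial U\|_R\le C/R^2$. Hence, by (4.5) and Cauchy-Schwarz, replacing both factors $f_\sigma$ in (4.8) by $m(u)$ costs $O(R^{p-2-\alpha})$. Deleting $\varrho_{x'}$ from (4.7) has the same cost, by (4.3) and (4.5). Summing over $t$ and using (4.2) leaves $\int Y\cdot\zeta$ on one side, and $\int m\operatorname{div}U=-\int\nabla\kappa\cdot\zeta$ on the other. This proves (4.6).

*Step 4: a differential inequality.* Let $g\ge0$ be smooth, radial, and supported in $1\le|u|\le2$, with $\int g(u)|u|^{-2}du=1$. Let $b$ be a smooth compactly supported field equal to $pu/|u|^2$ on that annulus. Set $g_R:=g(\cdot/R)$ and $b_R:=R^{-1}b(\cdot/R)$. Integrate (4.1) against $g_R$, and use $|D_t|^2\ge2D_t\cdot\Gamma_tb_R-|\Gamma_tb_R|^2$, to obtain
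$$2\sum_tE\!\int D_t(u)\cdot(\Gamma_tb_R(u)-e_t)\,g_R(u-x_t)\,du\le\sum_tE\!\int|\Gamma_tb_R(u)|^2g_R(u-x_t)\,du.$$
Expand $g_R(u-x_t)$ about $u$, to first order where it multiplies $e_t$ and to order zero elsewhere. The remainders are at most $C(|x_t|/R)^je^{|x_t|}\omega(u)$, with $j=2$ and $j=1$ respectively. By (4.2) and (4.3),
$$2\int Y\cdot\zeta\le p^2R^{p-2}+O(R^{p-3}),\qquad\zeta:=g_Rb_R+\nabla g_R. \tag{4.9}$$

Let $k(s):=\int\kappa(e^su)\,g(u)|u|^{-2}du$ and $R=e^s$. In polar coordinates,
$$\int\nabla\kappa\cdot g_Rb_R=pR^{p-2}k',\qquad\int\nabla\kappa\cdot\nabla g_R=-R^{p-2}\big(k''+(p-2)k'\big).$$
Thus (4.6) and (4.9) give
$$k''-2k'\le p^2/2+Ce^{-\alpha s}\qquad(s\ge0).$$
By (4.3), $k'$ is bounded. Multiplying by $e^{-2s}$ and integrating from $s$ to infinity gives $k'\ge-p^2/4-Ce^{-\alpha s}$, whence $k(s)\ge-p^2s/4-C$. By Jensen's inequality,
$$\int_{|u|\ge R}m\ \ge\ cR^pe^{k(\log R)}\ \ge\ cR^{p(4-p)/4}.$$
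For $p\le4$, this contradicts the integrability of $m$. QED

## 5. Dimension at Least Five

The other half of Lemma 3.2 says that almost every outlier used by an extremal distribution is at least as harmful as a missing observation. A weighted form of this statement will be compared with the gain from a James-Stein correction to the filters $T^t$.

Call the system *stationary* if $F_t,H_t,Q_t$ are constant, $F$ has spectral radius less than one, and $\Sigma_1=F\Sigma_1F^{\mathrm T}+Q$. Define
$$W_t:=E[\theta\mid z,\theta_t]-E[\theta\mid z],\qquad\beta_t:=\sup\|W_t\|_4\le2\|\theta\|_4. \tag{5.1}$$
The supremum is over all independent noises $v_1,\dots,v_n$, possibly infinite and not necessarily identically distributed. The following bound uses the cluster swapping device of statistical mechanics (see Sheffield [13]).

**Lemma 5.1** *For a stationary system, $\beta_t\le Ce^{-c(n-t)}$, with constants independent of $n$ and $t$.*

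**Proof** Given $z$, the state trajectory has density $\prod_s\exp(\theta_{s+1}^{\mathrm T}Q^{-1}F\theta_s)$ with respect to a product measure. Indeed, the prior has this form, and $z_s$ depends on the trajectory only through $\theta_s$.

Let $(\theta'_s)$ be a conditionally independent copy. Let $a_s$ be the product of the two factors belonging to the link $(s,s+1)$, and $\tilde a_s$ the same product with $\theta_{s+1}$ and $\theta'_{s+1}$ exchanged. Cut the links independently, with probabilities $\min(1,\tilde a_s/a_s)$. A cut link then has weight $\min(a_s,\tilde a_s)$, and an uncut one has weight $(a_s-\tilde a_s)_+$.

Exchanging the trajectories at all times after a cut preserves these weights. If the cut lies between $t$ and $n$, the exchange fixes $W_t$ and reverses $\theta_n-\theta_n'$. Therefore
$$E|W_t|^2=E[W_t\cdot(\theta_n-\theta'_n)]\le C\,\Pr(\text{no cut between }t\text{ and }n)^{1/2}.$$
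Each trajectory has the prior law, whose covariance has norm bounded in $n$. So for $t<n$, $\sum_{s=t}^n(|\theta_s|^2+|\theta'_s|^2)\le C(n-t)$ except with probability $Ce^{-c(n-t)}$. When this bound holds, at least half of these links are cut with probability at least $c$ each. Thus $\|W_t\|_2$ decays exponentially, and interpolation with $\|W_t\|_8\le C$ completes the proof. QED

Let $\eta:\mathbf R^p\to[0,\infty)$ be Lipschitz, set $\eta(\infty)=0$, and let $\psi_t:\mathbf R^p\to\mathbf R^q$ be bounded and measurable. Put $\eta_t:=\eta(v_t)$, $h_t:=E[\eta_t^2\mid z]^{1/2}$, and
$$\Delta_t:=\frac{|E[\eta_t^2(\theta-T)\mid z]|^2}{h_t^2},\qquad\gamma(\xi):=\sum_tE\big[2e_t\cdot\psi_t(\xi+x_t)-|\psi_t(\xi+x_t)|^2\big].$$

**Lemma 5.2** *For $j\ge2$ and any function $\hat\eta\ge0$ of $z$,*
$$\Delta_t\le4E\big[(\eta_t-h_t)^2|W_t|^2\bigm|z\big],\qquad E\big[|\eta_t-h_t|^j\bigm|z\big]\le2^jE\big[|\eta_t-\hat\eta|^j\bigm|z\big]. \tag{5.2}$$
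*If, moreover, $P$ is extremal and $\eta^2\gamma$ is bounded below, then*
$$\int\eta^2\gamma\,df\le\sum_tE\Delta_t+(1-\varepsilon)\sum_t\beta_t^2\int\eta^2\,d\Phi. \tag{5.3}$$

**Proof** Since $\eta_t$ is a function of $(z,\theta_t)$,
$$E[\eta_t^2(\theta-T)\mid z]=E[(\eta_t+h_t)(\eta_t-h_t)W_t\mid z].$$
The first bound follows by Cauchy-Schwarz. The second follows from $|h_t-\hat\eta|^2\le E[|\eta_t-\hat\eta|^2\mid z]$.

For bounded $\eta$, apply (3.3) with $\lambda=\eta_t^2$ and $T'=T^t+\psi_t(z_t)$, and sum over $t$:
$$\int\eta^2\,(r-r(\infty)+\gamma)\,df\le\sum_tE\Delta_t.$$
By Lemma 3.2, $r\ge r(\infty)$ $G$-a.e. Also $r\ge r(\infty)-\sum_t\beta_t^2$ everywhere, because for fixed $v_t$ the estimator $T$ is a function of $(y_t,\theta_t)$ and cannot outperform $E[\theta\mid y_t,\theta_t]$. This gives (5.3).

For general $\eta$, use $\min(\eta,i)$ and let $i\to\infty$. Fatou's lemma applies on the left. Dominated convergence applies on the right, by (5.2) with $\hat\eta=\min(\eta(z_t),i)$, which differs from the truncated $\eta_t$ by at most $C|x_t|$. QED

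**Theorem 5.3** *Let $p\ge5$. For every system (1.1) and horizon $n$, there is a $K<\infty$ such that, for every ε, every extremal distribution satisfies*
$$P(\mathbf R^p)\le K(1-\varepsilon). \tag{5.4}$$
*Hence no least favorable distribution exists for $\varepsilon>1-1/K$. For a stationary system, $K$ can be chosen independent of $n$.*

**Proof** Suppose that $M/(1-\varepsilon)\to\infty$ along a sequence of extremal distributions, where $M:=P(\mathbf R^p)$. Then $\varepsilon\to1$. Along a subsequence, either $n$ is constant, or the system is stationary and $n\to\infty$. In both cases, $\beta_t$, $|L_t|$, and $\|E[\theta\mid\theta_t]\|_2$ are bounded by $Ce^{-c(n-t)}$.

Make a fixed linear change of the observation coordinates so that $\sum_tL_t^{\mathrm T}L_t\to I$. This replaces $\Phi$ by another fixed normal law. Let $\tilde f:=f/M$, and let $E_t$ denote expectation given $v_t\ne\infty$.

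*Step 1: $\tilde f$ becomes flat.* Under $P^0$, the last available observation is at time $t$ with probability at most $1-\varepsilon$. In that case, the Markov property limits the reduction in risk to $E|E[\theta\mid\theta_t]|^2$. Since $B(P)\ge B(P^0)$, (3.2) gives
$$\int|L_n\nabla m|^2/m\le E|T|^2=E|\theta|^2-B(P)\le C(1-\varepsilon). \tag{5.5}$$
By Cauchy-Schwarz, $\|\nabla(\tilde f*\phi)\|_1\to0$. In particular, the $\tilde f$-measure of every bounded set tends to zero. Furthermore, for each $j$,
$$\|\tilde f^{\otimes j}*k\|_1\to0\qquad\text{whenever }k\in L^1(\mathbf R^{jp})\text{ and }\textstyle\int k=0. \tag{5.6}$$
Indeed, the functions $k$ for which the limit is zero form a closed subspace containing all differences of translates of $\phi^{\otimes j}$. A bounded function annihilating these has constant Gaussian convolution, and so is constant. The Hahn-Banach theorem gives (5.6).

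*Step 2: the posterior approaches the prior.* For a fixed lag $n-t$ and a polynomial $\pi$ in $(\theta,x_t)$,
$$E_t\,|E[\pi\mid z]-E\pi|\to0. \tag{5.7}$$
For constant $n$, condition on the set $S$ of finite observations, and apply (5.6) to $k=(E[\pi\mid x_S=\cdot\,]-E\pi)\phi_S$.

If $n\to\infty$, fix $J>n-t$ and condition also on $\theta_{n-J}$, after which only the last $J$ observations matter. The same argument and dominated convergence give
$$E_t\,|E[\pi\mid z,\theta_{n-J}]-E[\pi\mid\theta_{n-J}]|\to0.$$
Since $E[\pi\mid\theta_{n-J}]\to E\pi$ in $L^1$ as $J\to\infty$, (5.7) follows.

*Step 3: the right side of (5.3).* Take $\eta(\xi):=(1+|\xi|^2)^{1/2}$, so that
$$\eta_t^2=1+|z_t|^2-2z_t\cdot x_t+|x_t|^2.$$
Under $E_t$, $|z_t|\to\infty$ in probability, $h_t^2/|z_t|^2\to1$ in probability, and
$$E[\eta_t^2(\theta-T)\mid z]=-2\operatorname{Cov}(\theta,x_t\mid z)\,z_t+\operatorname{Cov}(\theta,|x_t|^2\mid z).$$
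The last term is bounded in probability, and the first covariance tends to $L_t$ by (5.7). Thus $\Delta_t-4|L_tv_t|^2/\eta_t^2\to0$ in probability at each fixed lag.

By (5.2) with $\hat\eta=\eta(z_t)$, one has $E_t\Delta_t^2\le C$ and $E_t\Delta_t\le C\beta_t^2$. Expectations may therefore be taken and summed over the lags:
$$M^{-1}\sum_tE\Delta_t=\sum_tE_t\Delta_t=4\int\eta(\xi)^{-2}\sum_t|L_t\xi|^2\,\tilde f(d\xi)+o(1)\le4+o(1). \tag{5.8}$$

*Step 4: the left side of (5.3).* Take $\psi_t:=L_t\psi$, where $\psi(u):=(p-2)u/(1+|u|^2)$. Here $Ee_t=0$. Also $E[e_tx_t^{\mathrm T}]=L_t+o(1)$ uniformly in $t$, because $E|T^t|^2\le E|T|^2\to0$. The derivatives of $\psi$ of order $j$ are $O(\eta^{-1-j})$, so Taylor's formula gives, uniformly in $\xi$,
$$\eta^2\gamma=\eta^2\,(2\operatorname{div}\psi-|\psi|^2)+O(1/\eta)+o(1)=(p-2)^2+O(1/\eta)+o(1).$$
Since $\tilde f$ leaves bounded sets, $\int\eta^2\gamma\,d\tilde f\to(p-2)^2$.

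Divide (5.3) by $M$. Its last term tends to zero, so (5.8) yields $(p-2)^2\le4$. This is false for $p\ge5$. QED

For a single update from a normal prior, convexity makes the transition sharp.

**Corollary 5.4** *Let $n=1$ and $p\ge5$. There is an $\varepsilon_c\in(0,1)$ such that a least favorable distribution exists if and only if $\varepsilon\le\varepsilon_c$. One and the same estimator is minimax over $\mathbf P_\varepsilon$ for all $\varepsilon\ge\varepsilon_c$.*

**Proof** Write $f=(1-\varepsilon)(\Phi+\mu)$. By (3.2), the extremal problem is to minimize $\mathcal I(\Phi+\mu)$ over symmetric $\mu\ge0$ of mass at most $\varepsilon/(1-\varepsilon)$, where $\mathcal I(f):=\int|L_1\nabla m|^2/m$. This functional is convex, positive, and homogeneous of degree one. Two minimizers must have the same $\nabla\log m$. They are therefore proportional, and equal by homogeneity.

By (5.4), the mass of the minimizer is bounded in ε. So there is a unique unconstrained minimizer $\mu_*$, which is non-zero by Corollary 3.3. Define $\varepsilon_c/(1-\varepsilon_c)$ to be its mass. For smaller ε, convexity forces the constraint to be active, so that $P(\infty)=0$. For $\varepsilon\ge\varepsilon_c$, the minimizer is $\mu_*$, and (3.1) does not depend on ε. By Lemma 3.2, the risk of this estimator never exceeds $B(P)$, and by Lemma 3.1 no estimator has a smaller supremum risk. QED

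Theorem 5.3 concerns heavy contamination. As Proposition 2.1 suggests, the amount required decreases rapidly with the dimension.

**Theorem 5.5** *Suppose that $q\le\Lambda p$, that $|F_t|\le\Lambda$, and that the eigenvalues of $\Sigma_1$, $Q_t$, and $H_tH_t^{\mathrm T}$ lie in $[1/\Lambda,\Lambda]$. There is a $K$, depending only on $n$ and $\Lambda$, such that every extremal distribution satisfies*
$$G(\mathbf R^p)\le K\sqrt{\log(2p/\varepsilon)/p}. \tag{5.9}$$
*In particular, no least favorable distribution exists if $p>K^2\log(2p/\varepsilon)$.*

**Proof** Constants now depend only on $n$ and $\Lambda$. Put $\delta^2:=C_0\log(2p/\varepsilon)/p$, with $C_0$ large. It may be assumed that $\delta\le1/2$ and that $p$ is large, since otherwise (5.9) is trivial. The covariance of the state trajectory has norm at most $C$, and $\operatorname{Cov}(x_n\mid x_1,\dots,x_{n-1})\ge cI$.

The following standard bound is used. If $N$ is a standard normal vector and $X=N^{\mathrm T}AN+b\cdot N$, then
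$$\Pr(|X-EX|>u)\le4\exp\Big(-c\min\Big\{\frac{u^2}{\operatorname{tr}A^{\mathrm T}A+|b|^2},\ \frac u{|A|}\Big\}\Big). \tag{5.10}$$

*Step 1: large outliers.* Take $\psi_t=0$ for $t<n$, and $\psi_n(u):=c_0\,pH_n^{\mathrm T}u/(p+|u|^2)$. Let $s:=p+|\xi+x_n|^2$, $s_0:=Es$, and $\tilde e:=H_ne_n=x_n-E[x_n\mid y_n]$. Then
$$E[\tilde e\cdot(\xi+x_n)]=E|\tilde e|^2\ge cp,\qquad\|\tilde e\cdot(\xi+x_n)\|_2\le C(|\xi|+p).$$
Moreover, $\|s-s_0\|_4\le Cs_0^{1/2}$, and $\|1/s\|_4\le C/s_0$ because $s_0\le Cs(1+|x_n|^2/p)$. It follows that $\|1/s-1/s_0\|_2\le Cs_0^{-3/2}$, and
$$E[\tilde e\cdot(\xi+x_n)/s]\ge(cp-C\sqrt p)/s_0.$$
Also $E|\psi_n(\xi+x_n)|^2\le Cc_0^2p^2/s_0$. For small $c_0$, therefore, $\gamma(\xi)\ge cp^2/(p+|\xi|^2)$ for all $\xi$.

Take $\eta(\xi):=(|\xi|-2\sqrt p)_+$, and in (5.2) use
$$\hat\eta:=\max\{|z_t|^2-E|x_t|^2,\ 4p\}^{1/2}-2\sqrt p,$$
with $\hat\eta=0$ if $z_t=\infty$. For finite $v_t$,
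$$|\eta_t-\hat\eta|\le\frac{\big|2v_t\cdot x_t+|x_t|^2-E|x_t|^2\big|}{\max\{|v_t|,2\sqrt p\}},$$
and the right side has bounded moments given $v_t$. When $v_t\sim\Phi$, both $\eta_t$ and $\hat\eta$ vanish except with probability $Ce^{-cp}$. Hence $E(\eta_t-h_t)^2\le C\varepsilon+Ce^{-cp}$ and $\|\eta_t-h_t\|_4\le C$.

Jensen's inequality gives $Ee^{c|W_t|^2}\le e^{Cp}$. Splitting (5.2) according to whether $|W_t|^2$ exceeds a large multiple of $p$ then yields $E\Delta_t\le C\varepsilon p+Ce^{-cp}$. The last term of (5.3) is at most $Ce^{-cp}$. Since $\eta^2\gamma$ is non-negative, and at least $cp^2$ for $|\xi|\ge3\sqrt p$,
$$G(3\sqrt p\le|\xi|<\infty)\le C/p+Ce^{-cp}/\varepsilon\le C/p. \tag{5.11}$$

*Step 2: small outliers.* Let $a:=G(|\xi|<3\sqrt p)$. Consider a bank of linear filters. It contains the Kalman Filter $T_S$ based on each subset $S$ of the observations, and also $T'_S:=T_S+c_1H_n^{\mathrm T}z_n$ whenever $n\notin S$.

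Let an oracle know the set $S$ of times at which the noise was drawn from $\Phi$, and whether $|v_n|<3\sqrt p$. It uses $T'_S$ if $n\notin S$ and $|v_n|<3\sqrt p$, and $T_S$ otherwise. In the first case, the correction changes the conditional risk by at most $-2c_1cp+Cc_1^2p$. For small $c_1$, the risk of the oracle is thus at most $B(P^0)-c\varepsilon ap$.

The oracle is imitated by unbiased risk estimation [14]. For each filter $A_jz$ in the bank that uses only finite observations, put
$$\ell_j:=|\theta-A_jz|^2,\qquad\hat\ell_j:=E|\theta|^2+|A_jz|^2-2E[\theta\cdot A_jx].$$
Select the full Kalman Filter if it is available and its $\hat\ell$ is within $\delta p$ of the minimum; otherwise select a minimizer. Project the result on the centered ball of radius $C_1\sqrt p$, where $C_1$ is large.

Given $v=(v_1,\dots,v_n)$, both $\ell_j$ and $\hat\ell_j$ have the same mean $\rho_j\ge|A_jv|^2$. By (5.10), the following hold outside an event of probability $Ce^{-c\delta^2p}$:

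- The state $\theta$ lies in the ball.
- All $\ell_j$ and $\hat\ell_j$ are within $\delta(p+\rho_j)$ of $\rho_j$.
- If there are no outliers, the full Kalman Filter is selected. Indeed, the $\hat\ell_j$ are then Gaussian quadratic forms, and the full filter has the smallest mean.

When these hold, the loss exceeds that of the oracle only if an outlier has occurred, and then by at most $C\delta(p+\rho_*)$, where $*$ is the oracle's choice. An outlier occurs with probability at most $n\varepsilon$, and $E[\rho_*\mid S]\le Cp$. Because of the projection, the exceptional event contributes at most $Cpe^{-c\delta^2p}$. Consequently,
$$B(P^0)\le B(P)\le B(P^0)-c\varepsilon ap+C\varepsilon\delta p+Cpe^{-c\delta^2p}.$$
By the choice of $\delta$, this gives $a\le C\delta$. Adding (5.11) proves (5.9). QED

Note that the rank assumption costs nothing when $H_t=H$ is constant. Projecting the observations on the range of $H$ can only increase $B$, and leaves it unchanged when the orthogonal part of the noise is independent and standard normal. The existence and non-existence statements then hold with $p$ replaced by the rank of $H$.

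## 6. Conclusion

This paper determines the dimensions in which the finite-horizon filtering problem (1.1)-(1.3) always has a least favorable distribution. With at most four measured coordinates, a worst outlier distribution always exists. With five or more, only a limited amount of contamination can usefully be spent on finite outliers, and the remainder does most harm by erasing observations. In that regime there is no saddle point over $\mathbf P_\varepsilon$, and the derivation proposed in [10] must be posed over $\overline{\mathbf P}_\varepsilon$ instead.

Several questions remain. The extremal distributions are not identified here. For $n>1$, the laws $P^{\otimes n}$ do not form a convex set, so it is not claimed that the conditional mean for a least favorable distribution is minimax, nor that a single value of ε separates existence from non-existence. The constant in Theorem 5.5 depends on the horizon, and the steady-state problem has not been treated.
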